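# Marginals in Junction Trees by Merging of Neighbours

Claude

*Autonomous unpublished manuscript*

**Summary**

Consider a finite junction tree with non-negative potentials, in which each separator potential is proportional to the marginals of both neighbouring potentials. The key theorem of Jensen, Lauritzen and Spiegelhalter's propagation scheme, as given by Jensen, Lauritzen and Olesen (1990), says that every potential is then proportional to a marginal of the joint belief. We prove this by merging neighbours, in any order, until one universe is left. No root, leaf or elimination order is chosen, and the only calculation is the classical case of two universes. The proof allows zeros and applies also to densities with respect to σ-finite measures.

*Key words:* Belief universe, edge contraction, junction tree, local consistency, Markov combination, probability propagation.

## 1 Introduction

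Exact updating in a causal probabilistic network is commonly carried out on a junction tree (Lauritzen and Spiegelhalter 1988). In the version of Jensen, Lauritzen and Olesen (1990), hereafter JLO, local operations bring neighbouring tables into agreement while leaving the joint belief unchanged. The scheme is correct because tables in agreement are marginals of the joint belief. This is Theorem 2 of JLO.

JLO prove it by fixing a target universe and summing out a leaf different from the target. The later proofs known to us also work towards a chosen root or along an ordering of the universes. They use either conditional probability tables (Cowell *et al.* 1999; Koller and Friedman 2009) or messages (Shafer and Shenoy 1990; Shachter *et al.* 1994).

Here we instead replace two neighbours by their union. This preserves both the hypothesis and the joint belief, and the tables that disappear are marginals of the table that replaces them. When one table is left, it is the joint belief, and the theorem has been proved for all universes at once.

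The ingredients are old. The formula for joining two consistent tables is found in the work of Vorob'ev (1962) on the extension of measures. It is the *Markov combination* of Dawid and Lauritzen (1993), and it has been studied abstractly by Flori and Fritz (2016) and Atserias and Kolaitis (2020). Merging of clusters is a familiar way of restructuring a cluster graph (Draper 1995). Our contribution is only to make merging the whole proof. We have not seen the theorem proved in this way, though so elementary an argument may have been noticed before.

Sections 2 and 3 fix the notation. Section 4 contains the proof and its consequences for propagation. General state spaces are treated in Section 5, and Section 6 compares the proof with the shortest earlier one known to us.

## 2 Definitions and Notation

Let $U$ be a finite set of *nodes*, each with a finite non-empty set of states. For $V\subseteq U$, let $\mathrm{Sp}(V)$ be the product of the state sets of the nodes in $V$. A *potential* on $V$ is a function $\mathrm{Sp}(V)\to[0,\infty)$. It is also regarded as a function on any larger space.

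### 2.1 Basic operations

The product $\phi*\psi$ is taken pointwise. For $\phi$ on $V$ and $W\subseteq V$, the *marginal* $\sum_{V\setminus W}\phi$ is obtained by summing over the states of $V\setminus W$. We write $\phi\propto\psi$ if $\phi=c\psi$ for a constant $c>0$.

Division by $\psi$ means multiplication by the function equal to $1/\psi$ where $\psi>0$ and to $0$ elsewhere (cf. Lauritzen and Jensen 1997). Factors in products and quotients can therefore be regrouped freely. This division agrees with that of JLO wherever theirs is defined.

### 2.2 The marginal relation

For $\psi$ on $W$ and $\phi$ on $V$ we write

$$\psi\preceq\phi\quad\text{if}\quad W\subseteq V\ \text{ and }\ \psi\propto\sum_{V\setminus W}\phi .$$

Two properties will be used:

a) The relation $\preceq$ is reflexive and transitive, since a sum may be taken in stages.

b) If $\psi\preceq\phi$ then $\phi*\psi/\psi=\phi$. Indeed, non-negative numbers with sum zero are all zero, so $\phi$ vanishes wherever $\psi$ does.

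## 3 Trees of Belief Universes

### 3.1 Basic notions

A *tree of belief universes* is a finite tree whose vertices are subsets of $U$, called *universes*, with union $U$. Each edge carries a *separator*, the intersection of its two ends. Equal sets at different places in the tree are counted separately. Every universe and separator $X$ carries a potential $\phi_X$. With $\mathcal C$ the collection of universes and $\mathcal S$ that of separators, the *joint belief* is

$$\phi_U=\frac{\prod_{V\in\mathcal C}\phi_V}{\prod_{S\in\mathcal S}\phi_S}.$$

### 3.2 Local consistency

The tree is *locally consistent* if $\phi_S\preceq\phi_V$ whenever the separator $S$ is adjacent to the universe $V$.

Note: JLO state their theorem for *consistent* trees, in which any two universes have proportional marginals on their intersection. They take this to include local consistency, and their proof uses it. The condition on the separators cannot be omitted. For binary nodes, put $\phi_{\{A,B\}}=\phi_{\{B,C\}}=1$ and $\phi_{\{B\}}=(1,2)$. The two universes agree, but the marginal of $\phi_U$ on $\{A,B\}$ is not constant. We shall assume local consistency only.

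## 4 Junction Trees

### 4.1 Merging of neighbours

The tree is a *junction tree* if the intersection of any two universes is contained in every separator on the path between them. An edge lies on that path exactly when the two universes are on opposite sides of it, so the definition reads:

**(J)** *A node which occurs on both sides of an edge belongs to the separator of that edge.*

**Theorem 1** *In a locally consistent junction tree, every universe and every separator $X$ satisfies*

$$\phi_X\propto\sum_{U\setminus X}\phi_U .$$

**Proof** If the tree has an edge, take any one, with ends $V,W$ and separator $S$. Contract it to a single universe $V\cup W$ with potential

$$\phi=\phi_V*\phi_W/\phi_S ,$$

and keep all other universes, separators and potentials. Since $W\setminus V=W\setminus S$, local consistency and b) give

$$\sum_{W\setminus V}\phi\;=\;\phi_V*\Big(\sum_{W\setminus S}\phi_W\Big)\Big/\phi_S\;\propto\;\phi_V*\phi_S/\phi_S\;=\;\phi_V . \tag{1}$$

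By this and symmetry, the three discarded potentials satisfy $\phi_S\preceq\phi_V\preceq\phi$ and $\phi_W\preceq\phi$.

Each remaining edge has the same nodes on either side as before. Hence (J) still holds, and in particular each separator is still the intersection of its ends. The new junction tree is locally consistent by a), and it has the same joint belief by the definition of $\phi$.

Repeat until a single universe is left. Its potential is the joint belief $\phi_U$. At each step every potential was either kept or was $\preceq$ the new one, so a) gives $\phi_X\preceq\phi_U$ for all the original $X$. □

This proves Theorem 2 of JLO. Note the following points:

i) Their Proposition 1, that a locally consistent junction tree is consistent, follows as well. The marginals of any $\phi_V$ and $\phi_W$ on $V\cap W$ are both proportional to that of $\phi_U$.

ii) The joint belief of any connected subtree is proportional to a marginal of $\phi_U$. To see this, contract the edges of that subtree first.

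### 4.2 Uniform junction trees

A junction tree is *uniform* if each separator potential is equal to the marginals of both neighbouring potentials. Reading $=$ for $\propto$ in the definition of $\preceq$ and in the proof above, we obtain Proposition 2 of JLO:

**Proposition 1** *In a uniform junction tree, $\phi_X=\sum_{U\setminus X}\phi_U$ for every universe and every separator $X$.*

### 4.3 Propagation

For completeness we deduce that the propagation scheme is correct. The argument in this subsection is essentially that of JLO.

A tree is *supportive* if each $\phi_V$ vanishes wherever an adjacent $\phi_S$ does. This holds, for instance, when the separator potentials are positive constants. A universe $V$ *absorbs* from a neighbour $W$, with separator $S$, through the replacements

$$\phi'_S=\sum_{W\setminus S}\phi_W,\qquad \phi'_V=\phi_V*\phi'_S/\phi_S .$$

Fix a universe $R$. In COLLECTEVIDENCE, each universe absorbs from its neighbours farther from $R$, once these have completed their own absorptions. In DISTRIBUTEEVIDENCE, working outwards from $R$, each universe other than $R$ absorbs from its neighbour nearer to $R$.

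**Theorem 2** *Let a supportive junction tree have joint belief $\phi_U$. After* COLLECTEVIDENCE *and then* DISTRIBUTEEVIDENCE*, both from $R$, every potential equals the corresponding marginal of $\phi_U$.*

**Proof** When $V$ absorbs from $W$, property b) gives $\phi'_V*\phi_W/\phi'_S=\phi_V*\phi_W/\phi_S$, so the joint belief is unchanged. The tree stays supportive, because $\phi'_V$ vanishes wherever $\phi_V$ does, and both $\phi'_V$ and $\phi_W$ vanish wherever $\phi'_S$ does.

Consider an edge with $V$ nearer to $R$ than $W$. Just before $W$ absorbs from $V$ in the second pass, we have $\phi_S=\sum_{W\setminus S}\phi_W$, since neither side has changed since $V$ absorbed from $W$. By supportiveness, the new potential $\phi'_S=\sum_{V\setminus S}\phi_V$ vanishes wherever $\phi_S$ does. Hence

$$\sum_{W\setminus S}\phi'_W=\phi_S*\phi'_S/\phi_S=\phi'_S .$$

None of the three potentials on this edge changes afterwards. The final tree is thus uniform, and Proposition 1 applies. □

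Note: The second pass does not alter $\phi_R$. Suppose that $\phi_U$ is a joint probability function multiplied by the indicators of some findings. Then the entries of $\phi_R$ sum to the probability of these findings already after the first pass.

## 5 Extension to General State Spaces

Let each node carry a σ-finite measure space, and let potentials be measurable functions with values in $[0,\infty)$. Marginals are now integrals with respect to the product measures, and equality and proportionality are understood almost everywhere.

**Proposition 2** *Theorem 1 and Proposition 1 hold in this setting.*

**Proof** Property a) follows from Tonelli's theorem. For b), let $\psi\preceq\phi$. By Tonelli's theorem, the integral of $\phi$ over the set where $\psi=0$ is a constant times the integral of $\psi$ over its own zero set, and hence is zero. So $\phi=0$ almost everywhere on the set where $\psi=0$.

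Null sets remain null when further coordinates are added, and factors not depending on the variables of integration can be taken outside the integral. Thus (1) holds almost everywhere. The rest of the proof is unchanged. □

## 6 Comparison with Earlier Proofs

The shortest earlier proof known to us is the chain-rule form of the leaf induction in JLO. Written out for potentials which may have zeros, it has four steps:

1. Make the target $V$ the root, and number the universes $V_1=V,V_2,\dots,V_n$ so that each follows its parent. Let $S_i$ be the separator between $V_i$ and its parent.

2. Deduce from the junction tree property that $V_i\cap(V_1\cup\dots\cup V_{i-1})=S_i$.

3. Write $\phi_U=\phi_V*\prod_{i\ge2}(\phi_{V_i}/\phi_{S_i})$ and sum over $V_n\setminus S_n,\dots,V_2\setminus S_2$ in turn, using step 2 to isolate one factor each time.

4. Observe that each sum is a constant times the indicator of $\{\phi_{S_i}>0\}$. Drop the indicator, because the potential of the parent is still present and vanishes wherever $\phi_{S_i}$ does.

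The last step is needed: the factor which JLO describe as constant in their proof is zero wherever the separator potential is zero.

Merging requires no root and no numbering, so steps 1 and 2 disappear. They are replaced by the remark that contracting one edge does not change which nodes lie on either side of another. Steps 3 and 4 are replaced by (1), which involves three neighbouring tables and deals with zeros in the same line. Moreover, (1) is just the case of two universes, so every proof of the theorem must establish it, and the present proof contains no other calculation.

The gain should not be overstated. Repeated merging is still an induction, and the chain-rule proof for strictly positive potentials can be written in about as few lines. The simplification we claim lies in the constructions and verifications that are no longer needed.

## 7 Conclusion

Locally consistent junction trees are closed under merging of neighbours. A merge preserves the joint belief and retains the old tables, up to constants, as marginals. The key theorem of JLO follows by merging until one universe remains, for all universes and separators at once and without any assumption of positivity.
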